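\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fm}{F_m}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}(\mu,L)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmin}{\underline{\lambda}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\allowdisplaybreaks
\title{Step size and budget thresholds for block coordinate and function alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The Block-SMOO algorithm of Tran and Vicente minimizes a weighted sum of objectives by visiting the variable blocks in turn and spending, on each block, a prescribed number of gradient steps on each objective. On $L$-smooth strongly convex problems, either kind of alternation is stable with step size $1/L$. We show that their combination is not. There are quadratics in three variables, with a common minimizer and condition number at most $\kappa$, on which the method diverges under every order of the blocks and objectives unless the step size is $\cO(1/(L\sqrt\kappa))$. For reshuffled orders and quadratic objectives, we determine the stability region up to constants: a step size $\alpha\le c/L$ with a budget of $p$ steps per block is stable if and only if $\min\{\alpha L,1/p\}=\cO(1/\sqrt\kappa)$. Drawing the orders independently from any other distribution gains at most a logarithmic factor. The best tuning of the reshuffled method therefore needs $\Theta(\kappa^{3/2}\log(1/\epsilon))$ partial gradients. This drops to $\Theta(\kappa\log(1/\epsilon))$ when the prescribed counts are replaced by independent sampling.

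\section{Introduction}

A standard way of computing a Pareto optimal point of $(f_1,\dots,f_q)$ is to minimize a weighted sum of the objectives. We consider the problem
\begin{align*}
\min_{x\in\mathbb{R}^n}\ \Fm(x)=\sum_{k=1}^q\lambda_kf_k(x),\qquad \lambda_k=\frac{m_k}{p},\qquad p=\sum_{k=1}^qm_k,
\end{align*}
where $x=(x_1,\dots,x_s)$ is split into $s$ blocks and the frequencies $m_k$ are positive integers. Block-SMOO~\cite{TV} never forms $\nabla\Fm$. It realizes the weights by giving $f_k$ exactly $m_k$ of the $p$ partial gradient steps taken on each block.

The weights do not determine the algorithm. The $p$ steps can be taken in any order, and the vectors $m,2m,3m,\dots$ all define the same function $\Fm$. We ask which orders, budgets $p$, and step sizes make the method stable, and whether any choice makes it as fast as the two methods that it combines.

\subsection{Literature review and motivation}

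Each alternation is well understood by itself. Let $\kappa$ be the condition number. With a fixed number of blocks, cyclic block coordinate descent needs $\cO(\kappa\log(1/\epsilon))$ cycles~\cite{BT}, and a tight bound for randomly permuted coordinates was recently proved by Li and Sun~\cite{LS}. Function alternation~\cite{LV} is an incremental gradient method, and its steps are nonexpansive on convex objectives when $\alpha\le2/L$. Reshuffling the functions can be slower than independent sampling on particular instances~\cite{DeSa}. In the worst case over smooth convex problems, however, Liu~\cite{Liu} showed that it is never slower by more than a constant factor when $\alpha\le1/L$.

For the combination, the available results are mostly sufficient conditions. Xu and Yin~\cite{XY} analyze block updates with unbiased stochastic gradients. Tran and Vicente~\cite{TV} prove sublinear rates for Block-SMOO under every order. They use step sizes that tend to zero and assume bounded gradients, which excludes strongly convex objectives. Their non-convex and Polyak--\L{}ojasiewicz bounds grow like $p^2$, and their experiments select the budget by trial. Yang et al.~\cite{OMGD} traverse all pairs of a coordinate mask and a sample without replacement. Their step size depends on a constant comparing the individual gradients with the full gradient, which can be of order $\sqrt\kappa$ in our setting. These results leave open whether any such restriction is necessary.

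The closest negative result that we know is due to Razaviyayn et al.~\cite{RHRL}. They show that relaxing one variable against one linear equation can diverge under cyclic or uniformly random choices of the pair, and they restore convergence by non-uniform independent sampling. In their example each pair has its own scaling, so different variables weight the equations differently already to first order in the step size. Block-SMOO has no such defect: to first order, an outer iteration is exactly a gradient step on $\Fm$.

\subsection{Contributions of this paper}

Our first result is that Block-SMOO is nevertheless unstable. For every frequency vector, we construct a single quadratic problem on which all orders diverge, including adaptive ones, as soon as $\alpha L$ exceeds a multiple of $1/\sqrt\kappa$ (Theorem~\ref{thm:all}). On this problem, no sequence of step sizes in $[0,2/L]$ achieves fewer than $\Omega(\kappa^{3/2}\log(1/\epsilon))$ iterations. Both statements are tight in $\kappa$ (Theorem~\ref{thm:small}).

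Our second result describes the role of the budget. Under reshuffling, which is the rule used in the experiments of~\cite{TV}, worst-case stability on quadratics is decided by the size of $\kappa\min\{\alpha L,1/p\}^2$ (Theorems~\ref{thm:memoryless} and~\ref{thm:rr}). A large budget thus stabilizes the method, and a budget of order $\sqrt\kappa$ is necessary and sufficient for step sizes of order $1/L$. No fixed order, and no other distribution of orders, improves this threshold by more than a factor $\log^3\kappa$.

Finally, we show that the loss is caused by the prescribed counts. If $f_k$ is drawn independently with probability $m_k/p$ at each step, the threshold disappears and the complexity on quadratics is linear in $\kappa$ (Corollary~\ref{cor:cost}). Hence the comparison of~\cite{Liu} fails as soon as there are two blocks: reshuffling can diverge where independent sampling converges linearly.

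Section~\ref{sec:alg} recalls the algorithm and defines the ordering rules. Section~\ref{sec:ana} states and discusses the results, and Section~\ref{sec:con} lists what remains open. The four theorems are proved in the Appendix.

\section{The algorithm and its ordering rules}\label{sec:alg}

We assume $q,s\ge2$ and work with exact partial gradients. An outer iteration of Block-SMOO maps $x^t$ to $x^{t+1}$ as follows. A permutation $\sigma$ of the blocks is selected. For each block $i$, in that order, an index mapping $\pi:\{0,\dots,p-1\}\to\{1,\dots,q\}$ is selected with
\begin{align}\label{eq:quota}
|\pi^{-1}(k)|=m_k,\qquad k=1,\dots,q,
\end{align}
and the updates
\begin{align*}
x_i\leftarrow x_i-\alpha_t\nabla_if_{\pi(j)}(x),\qquad j=0,\dots,p-1,
\end{align*}
are performed with the other blocks held fixed. We call these $p$ updates a \emph{sweep}. An outer iteration costs $sp$ partial gradients.

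An \emph{ordering rule} specifies $\sigma$ and the $s$ index mappings of each outer iteration. In general it may depend on the problem and on the past iterates. The rule is \emph{memoryless} if these data are drawn, independently for each $t$, from one joint distribution chosen in advance. This includes every fixed order. \emph{Reshuffling} is the memoryless rule in which $\sigma$ and the index mappings are independent and uniformly distributed.

For comparison, we also consider \emph{independent sampling}. Here $\sigma$ is still reshuffled, but~\eqref{eq:quota} is dropped and the $\pi(j)$ are independent with distribution $\lambda$.

Throughout, $\lmin=\min_k\lambda_k$. The letters $c$ and $C$ denote positive constants, respectively small and large, which depend only on $s$ and $\lmin$ and may change from line to line. They do not depend on $p$, $n$, $\kappa$, or the step size. Note that $q\le1/\lmin$.

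\section{Convergence analysis}\label{sec:ana}

We first fix the budget and allow all orders. We then let the budget grow, under memoryless rules and under reshuffling. The upper bounds use the following assumption.

\begin{assumption}[Smoothness and Strong Convexity]\label{ass}
Every $f_k$ is convex, $L$-smooth, and bounded from below, and $\Fm$ is $\mu$-strongly convex.
\end{assumption}

We write $\kappa=L/\mu$, and $x^*$ and $F^*$ for the minimizer and minimum of $\Fm$. The number
\begin{align*}
\Gamma=F^*-\sum_{k=1}^q\lambda_k\inf f_k\ \ge0
\end{align*}
measures the conflict among the objectives. The lower bounds hold already in the class $\cQ$ of problems
\begin{align*}
f_k(x)=\tfrac12x^\top H_kx,\qquad \mu I\preceq H_k\preceq LI,
\end{align*}
for which $x^*=0$ and $F^*=\Gamma=0$. On this class, a full gradient step of size $1/L$ on any $f_k$ contracts $\|x\|$ by the factor $1-1/\kappa$.

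\subsection{The fixed-budget case}

\begin{theorem}\label{thm:all}
Let $\kappa\ge Cp^4$. There are a problem in $\cQ$ with $n=s+1$ and a point $x^0\ne0$ such that the following holds for every sequence of orders and all step sizes $\alpha_t\in[0,2/L]$.
\begin{itemize}
\item[(a)] For every $T$, one has $\Fm(x^T)\ge\frac49\exp(-Cp^4\kappa^{-3/2}T)\,\Fm(x^0)$.
\item[(b)] If $\alpha_tL\ge Cp^3/\sqrt\kappa$ for all $t$, then $f_k(x^t)\to\infty$ geometrically for every $k$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Its idea can be seen for $m=(1,1)$, with blocks $(y,z)$ and $w$, a small $\theta>0$, and
\begin{align*}
f_{1,2}(y,z,w)=\tfrac12\left[y^2+(z-w)^2+\theta^2w^2\right]\mp\tfrac18\,y\,(z-w-\theta w).
\end{align*}
The condition number is of order $\theta^{-2}$. Sweep the first block from $(0,1,1)$. The first objective displaces $y$ by $\mp\alpha\theta/8$, and the second one converts this displacement into an increase of $z$ by $\alpha^2\theta/64$. The increase is the same in both orders. Meanwhile, the gradient of $\Fm$ reduces $z+w$ by only about $2\alpha\theta^2$ per outer iteration. The iterates thus move away from the minimizer when $\alpha$ is large compared with $\theta$.

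This push is a second-order effect of sampling without replacement. With one block, that effect is known to act on average as a regularizer~\cite{Smith,Ben}, which for quadratics is a convex penalty. With several blocks it need not be a gradient, and it can point uphill.

The next result shows that the powers of $\kappa$ are exact, also beyond quadratics. Its proof is the usual comparison of an outer iteration with a full gradient step, as in~\cite{TV,OMGD}.

\begin{theorem}\label{thm:small}
Let Assumption~\ref{ass} hold, and let $\alpha_t=\alpha$ with $\alpha pL\le1/(8\sqrt{s\kappa})$. For every sequence of orders,
\begin{align*}
\|x^T-x^*\|^2\le\left(1-\frac{\alpha p\mu}{2}\right)^T\|x^0-x^*\|^2+\frac{16}{\mu}\left[\alpha pL+2s\kappa(\alpha pL)^2\right]\Gamma .
\end{align*}
\end{theorem}

\subsection{The memoryless case}

Theorem~\ref{thm:all} weakens as $p$ grows, so a long and carefully designed index mapping might still avoid the loss. From now on the step size is a constant $\alpha\in(0,2/L]$ unless stated otherwise, and we set
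\begin{align*}
\eta=\min\{\alpha L,\,1/p\}.
\end{align*}
One can read $\eta$ as the useful step length per partial gradient, since a sweep cannot do more than minimize over its block.

\begin{theorem}\label{thm:memoryless}
Assume one of the following.
\begin{itemize}
\item[(a)] The ordering rule is memoryless and $\kappa\eta^2\ge C\log^6(2\kappa)$.
\item[(b)] The ordering rule is reshuffling and $\kappa\eta^2\ge C$.
\end{itemize}
Then there are a problem in $\cQ$ with $n=s+1$ and a point $x^0$ such that $\E[f_k(x^t)]\to\infty$ geometrically for every $k$.
\end{theorem}

The proof is in Appendix~\ref{app:memoryless}. An expansion in the step size is of no use here, because $\alpha pL$ may be large. Instead, we give the variable $y$ a small curvature, so that it remembers a whole sweep, and we let $z$ and $w$ relax quickly. Instability is detected by the sign of a $3\times3$ determinant. Condition~\eqref{eq:quota} forces one of two Taylor coefficients of this determinant to be large, whatever the distribution of the orders.

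Conflict and noise do not remove these instabilities. If linear terms are added to the objectives, the difference of two runs with the same orders still follows the original recursion. If independent zero-mean noise is added to the partial gradients, $\E[x^t]$ is unchanged for non-adaptive orders and step sizes.

\subsection{The reshuffling case}

We now give the converse of Theorem~\ref{thm:memoryless}(b). It holds in every dimension and allows conflicting objectives.

\begin{theorem}\label{thm:rr}
Let Assumption~\ref{ass} hold with quadratic objectives, and let the ordering rule be reshuffling. If $\alpha L+\kappa\eta^2\le c$, then
\begin{align*}
\E[\Fm(x^T)-F^*]&\le\frac{C\kappa}{p\eta}\left[\left(1-\frac{cp\eta}{\kappa}\right)^T(\Fm(x^0)-F^*)+(\alpha L+\kappa\eta^2)\Gamma\right],\\
\E[\Fm(\bar x)-F^*]&\le\frac{CL\|x^0-x^*\|^2}{p\eta T}+C(\alpha L+\kappa\eta^2)\Gamma,
\end{align*}
where $\bar x=\frac1T\sum_{t=0}^{T-1}x^t$. Under independent sampling, the same holds with the term $\kappa\eta^2$ deleted from the hypothesis and from both bounds.
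\end{theorem}

The proof is in Appendix~\ref{app:rr}. We compare a sweep with $p$ block gradient steps on $\Fm$. The difference has a second moment of order $\alpha L$ and a mean of order $\eta$. Only the mean is amplified by the conditioning, and by the factor $\sqrt\kappa$. To bound it without a logarithmic loss, we extend independent sampling to complex weights and recover reshuffling from the Taylor coefficients.

We close with the complexity of the best tuning. Fix rational weights $\lambda$. A \emph{tuning} consists of a frequency vector with $m/p=\lambda$, the step size, and the ordering rule, all of which may depend on $\mu$, $L$, and $\epsilon$. Its \emph{cost} is $spT$, where $T$ is the first index such that $\E[\Fm(x^t)]\le\epsilon\Fm(x^0)$ for all $t\ge T$, all problems in $\cQ$, and all $x^0$. The cost is infinite if there is no such index.

\begin{corollary}\label{cor:cost}
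Let $\kappa\ge C$ and $\epsilon\le1/\kappa$. With constants depending only on $s$ and $\lambda$, the smallest cost is
\begin{itemize}
\item[(a)] $\Theta(\kappa^{3/2}\log(1/\epsilon))$ for reshuffling;
\item[(b)] $\Omega(\kappa^{3/2}\log(1/\epsilon)/\log^3\kappa)$ over all memoryless rules;
\item[(c)] $\Omega(\kappa^{9/8}\log(1/\epsilon))$ over all ordering rules and all step size sequences in $[0,2/L]$;
\item[(d)] $\Theta(\kappa\log(1/\epsilon))$ for independent sampling.
\end{itemize}
\end{corollary}

\begin{proof}
Take the smallest budget compatible with $\lambda$. Theorem~\ref{thm:small} with its largest step size gives the upper bound in (a), and Theorem~\ref{thm:rr} with $\alpha L=c$ gives the one in (d).

For the lower bounds, let $z$ and $w$ be two scalar blocks, and let all objectives equal $\frac L8(z-w)^2+\frac\mu2\|x\|^2$. This problem is in $\cQ$ for $\kappa\ge4$. Start from $z=w=1$, with the other blocks at zero. A step on $z$ is
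\begin{align*}
z\leftarrow\left(1-\alpha L/4-\alpha\mu\right)z+(\alpha L/4)\,w,
\end{align*}
and a step on $w$ is symmetric. The coefficients are nonnegative, so each step multiplies $\min\{z,w\}$ by at least $1-\alpha\mu\ge e^{-2\alpha\mu}$. The new $z$ is also a convex combination of $z$ and $w/(1+4/\kappa)$, so a whole sweep multiplies $\min\{z,w\}$ by at least $e^{-4/\kappa}$. Together, these give $\Fm(x^T)\ge e^{-16p\eta T/\kappa}\Fm(x^0)$. Every tuning therefore satisfies
\begin{align}\label{eq:slow}
pT\ge\frac{\kappa}{16\eta}\log\frac1\epsilon .
\end{align}
Since $\eta\le1$, this proves (d). By Theorem~\ref{thm:memoryless}, a finite cost requires $\eta\le C/\sqrt\kappa$ in (a) and $\eta\le C\log^3\kappa/\sqrt\kappa$ in (b), which proves these two items.

For variable step sizes, the same argument gives~\eqref{eq:slow} with $1/p$ in place of $\eta$. This proves (c) when $p\ge\kappa^{1/8}$. For smaller $p$, Theorem~\ref{thm:all}(a) gives $pT\ge c\kappa^{3/2}p^{-3}\log(1/\epsilon)\ge c\kappa^{9/8}\log(1/\epsilon)$.
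\end{proof}

\section{Concluding remarks}\label{sec:con}

On ill-conditioned quadratics, reshuffled Block-SMOO is stable in the worst case only with a step size of order at most $1/(L\sqrt\kappa)$ or a budget of order at least $\sqrt\kappa$. Either remedy multiplies the work by $\sqrt\kappa$. Enforcing the frequencies only in expectation avoids this factor and keeps the cost of a step unchanged.

Three questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:memoryless}(a) is necessary. For rules that have memory and also use a budget growing with $\kappa$, we only place the optimal exponent between $9/8$ and $3/2$. Finally, the proof of Theorem~\ref{thm:rr} relies on the linearity of the gradients, and we have not shown that a large budget or independent sampling stabilizes the method on general smooth convex objectives.

\appendix
\section*{Appendix}

\section{Test problems and a comparison lemma}

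Both divergence proofs use one family of problems. Let $\xi_1=1-\lambda_1$ and $\xi_k=-\lambda_1$ for $k\ge2$. Then $\lmin\le|\xi_k|\le1$, and every index mapping satisfying~\eqref{eq:quota} has
\begin{align}\label{eq:zero}
\sum_{j=0}^{p-1}\xi_{\pi(j)}=0 .
\end{align}
Block 1 is $(y,z)\in\mathbb{R}^2$ and block 2 is $w\in\mathbb{R}$. Any further block is a scalar that enters every objective through $\mu x_i^2/2$ and starts at zero. It stays at zero, and we ignore it. For $\ell,\tau>0$ and real $\theta,\gamma,\gamma',\gamma''$ of modulus at most $1/4$, define
\begin{align*}
X=\begin{pmatrix}\rho\\ r\\ \zeta\end{pmatrix}=\begin{pmatrix}\sqrt\tau\,y\\ z-w\\ \theta w\end{pmatrix},\qquad
K_k=I-\xi_k\begin{pmatrix}0&\gamma&\gamma'\\ \gamma&0&\gamma''\\ \gamma'&\gamma''&0\end{pmatrix},\qquad
f_k=\frac\ell2X^\top K_kX .
\end{align*}
Then $\Fm=\frac\ell2\|X\|^2$ and $\frac12I\preceq K_k\preceq\frac32I$. The form $(z-w)^2+\theta^2w^2$ has trace at most $3$ and determinant $\theta^2$, so its eigenvalues lie in $[\theta^2/3,3]$. Hence the problem belongs to $\cQ$ whenever
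\begin{align}\label{eq:member}
5\ell\le L,\qquad 6\mu\le\ell\theta^2,\qquad \theta^2\le\tau\le1 .
\end{align}
Put $U=\alpha\ell$, $u=\tau U$, and $b=(0,-1,\theta)^\top$. A step on $f_k$ is
\begin{align}\label{eq:steps}
X\leftarrow X-\diag(u,U,0)K_kX\quad\text{(block 1)},\qquad X\leftarrow X-Ubb^\top K_kX\quad\text{(block 2)}.
\end{align}

The proof of Theorem~\ref{thm:rr} needs a comparison between reshuffling and independent sampling, in the spirit of analytic depoissonization~\cite{JS}. For $v\in\mathbb{C}^{q-1}$, let $\lambda_k(v)=\lambda_k+v_k$ for $k<q$ and $\lambda_q(v)=\lambda_q-\sum_kv_k$. For a vector-valued function $Y$ on $\{1,\dots,q\}^p$, define
\begin{align*}
\E_v[Y]=\sum_{\pi\in\{1,\dots,q\}^p}Y(\pi)\prod_{j=0}^{p-1}\lambda_{\pi(j)}(v).
\end{align*}
This is a polynomial in $v$, and $\E_0$ is the expectation under independent sampling.

\begin{lemma}\label{lem:compare}
Let $R\in(0,1]$ and $\delta=R^2/(24q^2)$. Suppose that, for some affine function $A$ and some $K\ge0$,
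\begin{align*}
\|\E_v[Y]-A(v)\|\le\begin{cases}K&\text{if }\|v\|_\infty\le R,\\ Ke^{\delta p}&\text{if }\|v\|_\infty\le4q.\end{cases}
\end{align*}
If $\pi$ is uniform subject to~\eqref{eq:quota}, then $\|\E[Y(\pi)]-\E_0[Y]\|\le C_\delta K/p$, where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Call $\phi:\{1,\dots,q\}\to[-1,1]$ centered if $\sum_k\lambda_k\phi(k)=0$. Let $M_d$ be the supremum of $|\E\prod_{i=1}^d\phi_i(\pi(j_i))|$ over centered functions and distinct positions. Then $M_0=1$, $M_1=0$, and $M_d\le1$. We claim that
\begin{align*}
M_d\le(6d/p)^{d/2}.
\end{align*}
Only $2\le d<p/6$ needs an argument. Given $\pi(j_1),\dots,\pi(j_{d-1})$, the mean of $\phi_d(\pi(j_d))$ is $-\sum_{i<d}\phi_d(\pi(j_i))/(p-d+1)$. Each product $\phi_i\phi_d$ is a constant in $[-1,1]$ plus twice a centered function. Thus $M_d\le(2d/p)(M_{d-2}+2M_{d-1})$, and the claim follows by induction.

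The constant $1$ and the centered functions $\phi^k=\mathbf{1}_{\{k\}}-\lambda_k$, $k<q$, form a basis of the functions on $\{1,\dots,q\}$. So $Y$ is a linear combination of products $\prod_{i=1}^d\phi^{k_i}(\pi(j_i))$ over distinct positions. The functional $\E_v$ maps such a product to the monomial $v_{k_1}\cdots v_{k_d}$. By exchangeability, its mean under~\eqref{eq:quota} depends only on this monomial. Consequently,
\begin{align*}
\|\E[Y(\pi)]-\E_0[Y]\|\le\sum_{d=2}^pM_d\,S_d,
\end{align*}
where $S_d$ is the sum of the norms of the coefficients of degree $d$ of $\E_v[Y]$. There are at most $q^d$ of them. For $d\ge2$, Cauchy's estimates give $S_d\le K(q/R)^d$ and $S_d\le Ke^{\delta p}4^{-d}$. For $2\le d\le\delta p$, the first bound yields
\begin{align*}
M_dS_d\le K\left(\frac{d}{4\delta p}\right)^{d/2}\le\frac{K\,d\,2^{-d}}{\delta p}.
\end{align*}
By the second bound, the terms with $d>\delta p$ add up to at most $\frac43K(e/4)^{\delta p}\le C_\delta K/p$.
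\end{proof}

\section{Proof of the fixed-budget case}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\nu=\sum_k\lambda_k\xi_k^2\ge\lmin^2$, and let $\delta$ be a sufficiently small absolute multiple of $\nu$. In this proof, $\cO(\cdot)$ hides absolute constants. Take the test problem with
\begin{align*}
\tau=1,\qquad\gamma=\tfrac14,\qquad\gamma'=-\tfrac14,\qquad\gamma''=0,\qquad\ell=\frac{\delta^2L}{2p^2},\qquad\theta=\sqrt{\frac{6\mu}{\ell}}=\frac{\sqrt{12}\,p}{\delta\sqrt\kappa}.
\end{align*}
Since $\kappa\ge Cp^4$ and $\alpha_t\le2/L$, we have
\begin{align}\label{eq:tiny}
\theta\le\delta^2/p,\qquad U=\alpha_t\ell\le\delta^2/p^2,
\end{align}
and~\eqref{eq:member} holds. Start from $(y,z,w)=(0,1,1)$, that is, from $X=\theta e_3$.

Let $P_1=\diag(1,1,0)$ and $P_2=bb^\top$. By~\eqref{eq:steps}, an outer iteration maps $X$ to
\begin{align*}
X^+=(I-UN_{2p})\cdots(I-UN_1)X,\qquad N_j=P_{i_j}K_{k_j},
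\end{align*}
where step $j$ uses block $i_j$ and objective $k_j$. We have $\|N_j\|\le2$ and, by~\eqref{eq:zero},
\begin{align*}
\sum_jN_j=p(P_1+P_2)=p\begin{pmatrix}1&0&0\\0&2&-\theta\\0&-\theta&\theta^2\end{pmatrix}.
\end{align*}

We first show that the iterates stay in the cone $\mathcal{K}=\{X:\zeta>0,\ \|(\rho,r)\|\le\delta\zeta/p\}$. If $X\in\mathcal{K}$, then $X^+=X-Up(P_1+P_2)X+\cO(U^2p^2\zeta)$. Since $\theta+Up\le2\delta^2/p$, this gives
\begin{align*}
\|(\rho^+,r^+)\|\le\left[1-Up+\cO(\delta)Up\right]\frac{\delta\zeta}{p},\qquad\zeta^+\ge\left[1-\cO(\delta)Up\right]\zeta .
\end{align*}
Thus $X^+\in\mathcal{K}$.

Next we follow $\Psi=z+w=\psi^\top X$, where $\psi=(0,1,2/\theta)^\top$. Although $\psi$ is large, one has $\psi^\top P_1=e_2^\top$ and $\psi^\top P_2=b^\top$. Therefore $\|\psi^\top N_j\|\le2$ and $\psi^\top(P_1+P_2)=\theta e_3^\top$. Expand $\psi^\top X^+$ in powers of $U$, for $X\in\mathcal{K}$. The terms of order three and higher add up to $\cO(U^3p^3\zeta)$. Replacing $X$ by $\zeta e_3$ in the second-order term costs $\cO(U^2p^2\cdot\delta\zeta/p)$. Using~\eqref{eq:tiny}, we obtain
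\begin{align}\label{eq:psi}
\Psi^+=\Psi-Up\theta\zeta+U^2\zeta\sum_{j<l}\psi^\top N_lN_je_3+\cO(\delta U^2p\zeta).
\end{align}
A direct computation gives
\begin{align*}
N_je_3=\begin{cases}\frac14\xi_{k_j}e_1,&i_j=1,\\ \theta b,&i_j=2,\end{cases}\qquad\quad
\psi^\top N_le_1=\begin{cases}-\frac14\xi_{k_l},&i_l=1,\\ \frac14(1+\theta)\xi_{k_l},&i_l=2.\end{cases}
\end{align*}
In the sum in~\eqref{eq:psi}, the pairs with $i_j=2$ contribute $\cO(p^2\theta)=\cO(\delta p)$. The pairs with $i_j=1$ and $i_l=2$ contribute zero by~\eqref{eq:zero}, because either all or none of the steps on block 2 follow step $j$. By~\eqref{eq:zero} again, the pairs within block 1 contribute
\begin{align*}
-\frac1{16}\sum_{j<l}\xi_{k_j}\xi_{k_l}=\frac1{32}\sum_j\xi_{k_j}^2=\frac{p\nu}{32},
\end{align*}
whatever the order. By the choice of $\delta$,
\begin{align}\label{eq:growth}
\Psi^+\ge\Psi+Up\zeta\left(\frac{\nu U}{64}-\theta\right).
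\end{align}

On $\mathcal{K}$ we have $\theta\Psi/3\le\zeta\le\theta\Psi$. Minimizing over $U$ in~\eqref{eq:growth} gives
\begin{align*}
\Psi^+\ge(1-16p\theta^3/\nu)\Psi\ge\exp(-Cp^4\kappa^{-3/2})\Psi .
\end{align*}
Initially $\Psi=2$ and $\Fm=\ell\theta^2/2$, while $\Fm\ge\ell\theta^2\Psi^2/18$ on $\mathcal{K}$. This proves (a). Under the hypothesis of (b) we have $U\ge128\theta/\nu$, and~\eqref{eq:growth} gives $\Psi^+\ge(1+p\theta^3)\Psi$. Since $f_k\ge\Fm/2$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $h=\alpha p$, and consider an outer iteration from $x$ to $x^+$. Put $G_i^2=\sum_k\lambda_k\|\nabla_if_k(x)\|^2$ and $G^2=\sum_iG_i^2$. Smoothness gives $G^2\le2L(\Fm(x)-F^*+\Gamma)$.

Let $R$ be the largest distance from $x$ to an inner iterate, $x^+$ included. Block $i$ travels a distance of at most $h(G_i+LR)$. Hence $R\le h(G+\sqrt sLR)$, and so $R\le2hG$. By~\eqref{eq:quota}, $x^+=x-h(\nabla\Fm(x)+e)$ with $\|e\|\le\sqrt sLR$. With $d=\|x-x^*\|$, strong convexity and Young's inequality yield
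\begin{align*}
\|x^+-x^*\|^2&\le(1-h\mu)d^2-2h(\Fm(x)-F^*)+4\sqrt sLh^2Gd+4h^2G^2\\
&\le(1-h\mu/2)d^2-2h(\Fm(x)-F^*)+2h\vartheta\,(\Fm(x)-F^*+\Gamma),
\end{align*}
where $\vartheta=4hL+8s\kappa(hL)^2\le1$. Thus $\|x^+-x^*\|^2\le(1-h\mu/2)d^2+2h\vartheta\Gamma$, and the result follows by recursion.
\end{proof}

\section{Proof of the memoryless case}\label{app:memoryless}

We use the inequalities of Markov and Bernstein~\cite[Section 5.1]{BE}: a real polynomial $P$ of degree at most $D$ satisfies, for every $h>0$,
\begin{align}\label{eq:markov}
|P'(0)|\le\frac{2D^2}{h}\max_{[0,h]}|P|,\qquad|P'(0)|\le\frac Dh\max_{[-h,h]}|P| .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
Take the test problem with $\ell=L/8$, so that $U\le1/4$ is fixed. Let
\begin{align*}
\omega=1-(1-U)^p\ge\tfrac12\min\{1,pU\},\qquad u_0=\min\{U,1/(2p)\}\ge\eta/8 .
\end{align*}
An outer iteration multiplies $X$ by a random matrix. If $\Phi$ is its mean, then $\E[X^t]=\Phi^tX^0$. Define $N$ and $\Delta$ by
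\begin{align*}
I-\Phi=\diag(pu,\omega,\theta\omega)\,N,\qquad\Delta=\det N .
\end{align*}
In~\eqref{eq:steps}, every increment of $\rho$ carries a factor $u$, and every increment of $\zeta$ carries a factor $\theta$. The entries of $N$ are therefore polynomials in $(u,\theta,\gamma,\gamma',\gamma'')$. We study them on the complex polydisc
\begin{align*}
\mathcal{D}=\left\{|u|\le1/p,\quad|\theta|,|\gamma|,|\gamma'|,|\gamma''|\le1/4\right\}.
\end{align*}

\emph{Step 1: $N$ is bounded on $\mathcal{D}$.} A step on block 1 reads
\begin{align}\label{eq:one}
\rho^+=(1-u)\rho+u\xi_k(\gamma r+\gamma'\zeta),\qquad r^+=(1-U)r+U\xi_k(\gamma\rho+\gamma''\zeta).
\end{align}
It multiplies $\|X\|_\infty$ by at most $1+2|u|$. A sweep started at $X$ thus stays bounded by $e^2\|X\|_\infty$. It changes $\rho$ by at most $Cp|u|\|X\|$ and $r$ by at most $C\omega\|X\|$.

A sweep of block 2 started at $X$ visits the points $X+t_jb$, where $t_0=0$ and
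\begin{align*}
t_{j+1}=(1-Ub^\top K_{\pi(j)}b)\,t_j-Ub^\top K_{\pi(j)}X .
\end{align*}
Since $|b^\top K_kb-1|=|\theta^2+2\xi_k\theta\gamma''|\le1/2$, we get $|t_{j+1}|\le(1-U/2)|t_j|+CU\|X\|$. Hence $|t_p|\le C\omega\|X\|$. It follows that $\|N\|\le C$ and $|\Delta|\le C$ on $\mathcal{D}$.

\emph{Step 2: reduction to $\theta=0$.} Suppose that $|\Delta|\ge\delta$ at a real point of $\mathcal{D}$ with $\theta=0$ and $u\in[0,u_0]$, where $0<\delta\le\eta$. We claim that the conclusion of the theorem holds if $\kappa\delta^2\ge C$.

Choose $\theta$ with $|\theta|=c\delta$ and with sign opposite to that of $\Delta$, and replace $u$ by $\max\{u,U\theta^2\}$. This changes $pu$ by at most $|\theta|$. By Step 1 and Cauchy's estimates, $\Delta$ is $C$-Lipschitz in $(pu,\theta)$ for $|pu|\le1/2$ and $|\theta|\le1/8$. So $\Delta$ keeps its sign if $c$ is small, and
\begin{align*}
\det(I-\Phi)=pu\,\omega^2\,\theta\Delta<0 .
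\end{align*}
The characteristic polynomial of $\Phi$ is monic, so $\Phi$ has a real eigenvalue larger than $1$. Starting from a corresponding eigenvector, $\E[f_k(x^t)]\ge f_k(\E[x^t])$ grows geometrically. Finally, $\tau=u/U$ lies in $[\theta^2,1]$, and~\eqref{eq:member} holds once $\kappa\theta^2\ge48$. This proves the claim.

\emph{Step 3: the rows of $N$ at $\theta=0$.} From now on $\theta=0$. Then $\zeta$ is constant, and the steps of both blocks update $r$ as in~\eqref{eq:one}. For step $j$ of the sweep of block $i$, let $\xi_{i,j}$ be the value of $\xi_k$ used and $\rho_{i,j}$ the value of $\rho$ before the step. This sweep maps $r$ to $r+\omega(\phi_i-r)$, where
\begin{align*}
\phi_i=\sum_{j=0}^{p-1}\omega_j\xi_{i,j}(\gamma\rho_{i,j}+\gamma''\zeta),\qquad\omega_j=\frac{U(1-U)^{p-1-j}}{\omega}.
\end{align*}
The $\omega_j$ are positive, increasing in $j$, and add up to $1$. Let $\chi=1$ if block 1 precedes block 2, and $\chi=0$ otherwise. If the outer iteration starts at $X=(\rho,r,\zeta)$, the sweep of block $i$ changes $r$ by $\omega d_i$, where
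\begin{align*}
d_1=\phi_1-r-\omega(1-\chi)(\phi_2-r),\qquad d_2=\phi_2-r-\omega\chi(\phi_1-r).
\end{align*}
Let $N_1,N_2,N_3$ be the rows of $N$. For every $\theta$, the sweep of block 2 changes $r$ by $-t_p$ and $\zeta$ by $\theta t_p$. Hence
\begin{align*}
N_2X=-\E[d_1+d_2],\qquad N_3X=\E[d_2].
\end{align*}
Put $\bar\chi=\E[\chi]$, $a_1=1-\omega(1-\bar\chi)$, and $a_2=1-\omega\bar\chi$, so that $a_1+a_2=2-\omega$. In the row $R=-(2-\omega)N_3-a_2N_2$, the explicit terms in $r$ cancel:
\begin{align*}
RX=\E[a_2d_1-a_1d_2]=\E[v_1\phi_1-v_2\phi_2],\qquad v_1=a_2+a_1\omega\chi,\quad v_2=a_1+a_2\omega(1-\chi).
\end{align*}
We have $0\le v_i\le2$ and $\E[v_1]=1-\omega^2\bar\chi(1-\bar\chi)\ge3/4$. Moreover,
\begin{align}\label{eq:det}
\det(N_1;N_2;R)=-(2-\omega)\Delta .
\end{align}

\emph{Step 4: two coefficients of $\Delta$.} Let $h_j=\sum_{l<j}\xi_{1,l}$, so that $h_0=h_p=0$ by~\eqref{eq:zero}. Define
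\begin{align*}
J=\E\sum_j\omega_j(v_1\xi_{1,j}-v_2\xi_{2,j}),\qquad A=\E\Big[v_1\sum_j\omega_j\xi_{1,j}h_j\Big],\qquad\bar h=\frac1p\sum_j\E[h_j],
\end{align*}
with sums over $0\le j<p$. Clearly $|\bar h|\le p$. Since $2\xi_{1,j}h_j=h_{j+1}^2-h_j^2-\xi_{1,j}^2$, summation by parts gives, for every index mapping,
\begin{align*}
2\sum_j\omega_j\xi_{1,j}h_j=-\sum_{j=1}^{p-1}(\omega_j-\omega_{j-1})h_j^2-\sum_j\omega_j\xi_{1,j}^2\le-\lmin^2 .
\end{align*}
Thus $A\le-\frac38\lmin^2$.

Consider first $u=\gamma=\gamma'=0$ and $\gamma''=1/4$. Then $N_1=(1,0,0)$, $N_2=(0,2-\omega,*)$, and $R=(0,0,J/4)$, so $\Delta=-J/4$. If $|J|\ge\lmin^2/(4p)$, Step 2 applies with $\delta=c\eta$ and we are done. We may therefore assume that $|J|<\lmin^2/(4p)$.

For the rest of the proof, let $\gamma'=1/4$ and $\gamma''=0$, and regard $\Delta$ as a polynomial in $(u,\gamma)$. The row $R$ is now divisible by $\gamma$, and so is $\Delta$. At $\gamma=0$, equations~\eqref{eq:one} and~\eqref{eq:zero} give
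\begin{align*}
\rho_{1,j}=(1-u)^j\rho+\left(\tfrac14uh_j+\cO(u^2)\right)\zeta,\qquad N_1X=\frac1p\sum_j\E[\rho_{1,j}],
\end{align*}
where $\cO(\cdot)$ refers to $u\to0$ with everything else fixed. Also, $\rho_{2,j}$ equals $\rho_{1,0}$ or $\rho_{1,p}$, whose $\zeta$-coefficients are $\cO(u^2)$. So at $\gamma=0$,
\begin{align*}
N_1&=\left(1+\cO(u),\ 0,\ \tfrac14u\bar h+\cO(u^2)\right),\qquad N_2=(0,\ 2-\omega,\ 0),\\
R/\gamma&=\left(J+\cO(u),\ 0,\ \tfrac14uA+\cO(u^2)\right).
\end{align*}
By~\eqref{eq:det},
\begin{align}\label{eq:mixed}
\partial_u\partial_\gamma\Delta(0,0)=\tfrac14(\bar hJ-A)\ge\lmin^2/32 .
\end{align}

\emph{Step 5: proof under (a).} Let $\Delta_D$ be the Taylor polynomial of $\Delta$ of degree at most $D\ge1$ in each of $u$ and $\gamma$. By Step 1, $|\Delta-\Delta_D|\le C2^{-D}$ on the rectangle $[0,u_0]\times[-1/8,1/8]$. Apply the first inequality of~\eqref{eq:markov} to $\Delta_D$ in $u$ and the second in $\gamma$. With~\eqref{eq:mixed}, this shows that the maximum of $|\Delta|$ on the rectangle is at least $c\,u_0D^{-3}-C2^{-D}$. Taking $D=\lceil C\log(2/\eta)\rceil$, we can apply Step 2 with $\delta=c\eta/\log^3(2/\eta)$. Hypothesis (a) implies $1/\eta\le\kappa$, and hence $\kappa\delta^2\ge C$.

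\emph{Step 6: proof under (b).} We show that reshuffling gives $\|R\|\le C|u|$ for all complex $|u|\le1/p$ and $|\gamma|\le1/4$. For each block, condition on $\chi$ and on the point at which its sweep starts. The conditional mean of $\phi_2$ is zero, because $\rho$ is constant during that sweep. For block 1, let $\rho_{1,j}^{(l)}$ be the value of $\rho_{1,j}$ when $\pi(j)$ and $\pi(l)$ are exchanged, a coupling used in~\cite{NJN}. By~\eqref{eq:zero} and exchangeability,
\begin{align*}
\E[\xi_{1,j}\rho_{1,j}]=\frac1p\sum_l\E\big[(\xi_{1,j}-\xi_{1,l})\rho_{1,j}\big]=\frac1{2p}\sum_l\E\big[(\xi_{1,j}-\xi_{1,l})(\rho_{1,j}-\rho^{(l)}_{1,j})\big].
\end{align*}
The exchange alters at most one step before step $j$. Measure the difference between the two runs by the seminorm $|\rho|+|u||r|/U$. By~\eqref{eq:one}, the altered step creates a difference of at most $C|u|\|X\|$, and each later step multiplies it by at most $1+2|u|$. Hence $|\rho_{1,j}-\rho^{(l)}_{1,j}|\le C|u|\|X\|$, which gives $\|R\|\le C|u|$.

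By~\eqref{eq:det} and Step 1, $|\Delta|\le C|u|$. So $\Delta/(u\gamma)$ is a polynomial, and by the maximum principle it is bounded by $C$ for $|u|\le1/p$ and $|\gamma|\le1/4$. By~\eqref{eq:mixed} and Cauchy's estimates, it is at least $\lmin^2/64$ at $(u,\gamma)=(cu_0,c)$. Step 2 then applies with $\delta=c\eta$.
\end{proof}

\section{Proof of the reshuffling case}\label{app:rr}

Let $a=\alpha L$ and $\beta=p\eta=\min\{1,ap\}$. Let $H$ be the Hessian of $\Fm$, write $\|x\|_H^2=x^\top Hx$, and define $\cE(x)\ge0$ by
\begin{align*}
\cE(x)^2=2\sum_k\lambda_k\left(f_k(x)-\inf f_k\right)=\|x-x^*\|_H^2+2\Gamma .
\end{align*}
Taking $p$ gradient steps on $\Fm$ in block $i$ moves that block by $-B_i^{-1}\nabla_i\Fm(x)$, where
\begin{align}\label{eq:B}
B_i=H_{ii}\left[I-(I-\alpha H_{ii})^p\right]^{-1},\qquad H_{ii}\preceq B_i\preceq H_{ii}+\frac1{\alpha p}I\preceq\frac{2L}{\beta}I .
\end{align}
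The inequalities follow from $pt/(1+pt)\le1-(1-t)^p\le1$ for $t\in[0,1]$.

\begin{lemma}\label{lem:sweep}
Let $a\le c$. A reshuffled sweep of block $i$ started at $x$ moves that block by $-B_i^{-1}\nabla_i\Fm(x)+B_i^{-1/2}e_i$, where
\begin{align*}
\E\|e_i\|^2\le Ca\,\cE(x)^2,\qquad\|\E[e_i]\|\le C\eta\sqrt\beta\,\cE(x).
\end{align*}
Under independent sampling, the first bound holds and $\E[e_i]=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} If $\cE(x)=0$, all gradients vanish at $x$, so assume $\cE(x)>0$. Let $D=H_{ii}$ and $S=\alpha D$, so that $0\prec S\preceq aI$. Put
\begin{align*}
D_k=D^{-1/2}(\nabla^2f_k)_{ii}D^{-1/2},\qquad g_k=D^{-1/2}\nabla_if_k(x)/\cE(x).
\end{align*}
Then $\sum_k\lambda_kD_k=I$ and $\|D_k\|\le1/\lambda_k$. Since $(\nabla^2f_k)_{ii}\preceq D/\lambda_k$, minimizing $f_k$ over block $i$ gives $f_k(x)-\inf f_k\ge\frac12\lambda_k\|g_k\|^2\cE(x)^2$. Hence $\|g_k\|\le1/\lambda_k$. Writing the displacement after $j$ steps as $\cE(x)D^{-1/2}y_j$, we have
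\begin{align*}
y_0=0,\qquad y_{j+1}=y_j-S(D_{\pi(j)}y_j+g_{\pi(j)}).
\end{align*}

Let $v$ be complex with $\|v\|_\infty\le4q$. Set $D(v)=\sum_k\lambda_k(v)D_k$, $g(v)=\sum_k\lambda_k(v)g_k$, and $G=I-SD(v)$. Transposes are taken without conjugation, so $G^lS=S(G^\top)^l$. The functional $\E_v$ is a product over the positions, and $y_j$ does not depend on $\pi(j)$. Therefore $\bar y_j=\E_v[y_j]$ and $\Sigma_j=\E_v[(y_j-\bar y_j)(y_j-\bar y_j)^\top]$ obey the usual recursions
\begin{align}\label{eq:rec}
\bar y_{j+1}=G\bar y_j-Sg(v),\qquad\Sigma_{j+1}=G\Sigma_jG^\top+S\,\Xi_jS .
\end{align}
Here, with $\tilde D_k=D_k-D(v)$ and $\tilde g_k=g_k-g(v)$,
\begin{align*}
\Xi_j=\sum_k\lambda_k(v)\left[(\tilde D_k\bar y_j+\tilde g_k)(\tilde D_k\bar y_j+\tilde g_k)^\top+\tilde D_k\Sigma_j\tilde D_k\right].
\end{align*}
In the nuclear norm, this gives
\begin{align}\label{eq:Xi}
\|\Xi_j\|_1\le C\left(1+\|\bar y_j\|^2+\|\Sigma_j\|_1\right).
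\end{align}
Let $y^\circ$ be the value of $\bar y_p$ at $v=0$. It corresponds to the displacement $-B_i^{-1}\nabla_i\Fm(x)$. Put $W=(I+(pS)^{-1})^{1/2}$ and $Y=W(y_p-y^\circ)$. By~\eqref{eq:B}, $e_i$ is the image of $Y$ under a fixed matrix of norm at most $\cE(x)$. It therefore suffices to bound $\E[Y]$ and $\E\|Y\|^2$. Note that
\begin{align}\label{eq:Y}
\E_v[Y]=W\bar y_p-Wy^\circ,\qquad\E_v\big[\|Y\|^2\big]=\E_v[Y]^\top\E_v[Y]+\tr(W\Sigma_pW).
\end{align}

\emph{Step 2: bounds for $\|v\|_\infty\le4q$.} We have $\|G\|\le1+Ca$ and $\|WS\|^2\le a^2+a/p$. For $j,l\le p$, relations~\eqref{eq:rec} and~\eqref{eq:Xi} give
\begin{align*}
\|\bar y_j\|\le Cap\,e^{Cap},\qquad\|\Xi_j\|_1\le Ce^{Cap},\qquad\|WG^lS\|=\|WS(G^\top)^l\|\le\sqrt{a/p}\;e^{Cap}.
\end{align*}
Unrolling~\eqref{eq:rec} and using $ap\le\beta e^{ap}$, we obtain
\begin{align}\label{eq:crude}
\|W\bar y_p\|\le C\beta^{1/2}e^{Cap},\qquad\|W\Sigma_pW\|_1\le Ca\,e^{Cap}.
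\end{align}
Since $\bar y_p+pSg(v)=-SD(v)\sum_{j<p}\bar y_j$, we also have
\begin{align}\label{eq:crude2}
\|W\bar y_p+pWSg(v)\|\le C\beta^{3/2}e^{Cap}.
\end{align}

\emph{Step 3: bounds for small $v$.} Fix a constant $R\in(0,1]$ such that $Z=D(v)-I$ has norm at most $1/4$ when $\|v\|_\infty\le R$. For such $v$, we show that
\begin{align}\label{eq:fine}
\|W\bar y_p\|\le C,\qquad\|W\Sigma_pW\|_1\le Ca .
\end{align}
We use the standard contour argument for Ritt's resolvent condition (see~\cite{NZ}). Let $\mathcal{S}=\{z:|\arg z|<\pi/4,\ 0<|z|<2a\}$. If $z\notin\mathcal{S}$ and $t\in(0,a]$, then $|z-t|\ge\frac12\max\{|z|,t\}$, so $\|(z-S)^{-1}S\|\le2$. Hence
\begin{align*}
\mathcal{R}(z)=(z-SD(v))^{-1}=\left[I-(z-S)^{-1}SZ\right]^{-1}(z-S)^{-1}
\end{align*}
exists outside $\mathcal{S}$, with $\|\mathcal{R}(z)S\|\le4$ and $\|\mathcal{R}(z)\|\le4/|z|$. On the boundary of $\mathcal{S}$ we have $|1-z|\le e^{-|z|/2}$, provided $a\le1/5$. The formula $G^l=\frac1{2\pi\mathrm{i}}\oint(1-z)^l\mathcal{R}(z)\,dz$ then gives
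\begin{align*}
\|G^lS\|\le Ck_l,\qquad\|G^l\|\le C,\qquad\text{where }k_l=\min\{a,1/(l+1)\}.
\end{align*}
For the first bound, integrate over the boundary of $\mathcal{S}$. For the second, integrate over the boundary of $\mathcal{S}\cup\{|z|<1/l\}$ if $l>1/a$, and use $\|G\|\le1+2a$ otherwise. It follows that
\begin{align*}
\|S^{-1/2}G^lS\|^2=\|G^lS^{1/2}\|^2\le\|G^lS\|\,\|G^l\|\le Ck_l,\qquad\|WG^lS\|^2\le C(k_l^2+k_l/p).
\end{align*}
Now $\bar y_j=-\sum_{l<j}G^lSg(v)=-(I-G^j)D(v)^{-1}g(v)$. The second expression gives $\|\bar y_j\|\le C$. The first gives $\|(pS)^{-1/2}\bar y_p\|\le Cp^{-1/2}\sum_{l<p}k_l^{1/2}\le C$. Thus $\|W\bar y_p\|\le C$.

Since $\sum_lk_l^2\le Ca$, relations~\eqref{eq:rec} and~\eqref{eq:Xi} give $\max_j\|\Sigma_j\|_1\le Ca(1+\max_j\|\Sigma_j\|_1)$. For $a\le c$, this implies $\|\Sigma_j\|_1\le1$ and $\|\Xi_j\|_1\le C$. Therefore $\|W\Sigma_pW\|_1\le C\sum_{l<p}(k_l^2+k_l/p)\le Ca$, which proves~\eqref{eq:fine}.

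\emph{Step 4: conclusion.} By~\eqref{eq:Y} and~\eqref{eq:fine}, $\E_0[Y]=0$ and $\E_0[\|Y\|^2]\le Ca$. This settles independent sampling.

For reshuffling, take $a$ so small that the factors $e^{Cap}$ above, and their squares, are at most $e^{\delta p}$, with $\delta$ as in Lemma~\ref{lem:compare}. That lemma applies to $Y$ with $K=C\beta^{3/2}$. Indeed, if $ap\le1$ we use~\eqref{eq:crude2} and the affine function $A(v)=-Wy^\circ-pWSg(v)$. If $ap>1$, then $\beta=1$, and we use~\eqref{eq:crude} and~\eqref{eq:fine} with $A=0$. Hence
\begin{align*}
\|\E[Y]\|\le C\beta^{3/2}/p=C\eta\sqrt\beta .
\end{align*}
By~\eqref{eq:Y}, \eqref{eq:crude}, \eqref{eq:fine}, and $a\le\beta$, the lemma also applies to $\|Y\|^2$, with $A=0$ and $K=C\beta$. Hence $\E\|Y\|^2\le Ca+C\beta/p\le Ca$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
Consider an outer iteration from a given point $x$. Let $B=\diag(B_1,\dots,B_s)$, $\hat x=B^{1/2}(x-x^*)$, and $\hat H=B^{-1/2}HB^{-1/2}$. By~\eqref{eq:B}, $\hat H_{ii}\preceq I$. As $\hat H$ is positive definite, all its blocks have norm at most $1$. Let $M_\sigma$ have identity diagonal blocks, the block $\hat H_{ij}$ in position $(i,j)$ when $j$ precedes $i$, and zeros elsewhere. With $e=(e_1,\dots,e_s)$ collecting the errors of the sweeps, we have
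\begin{align*}
\hat x^+=\hat x+d_\sigma+M_\sigma^{-1}e,\qquad d_\sigma=-M_\sigma^{-1}\hat H\hat x .
\end{align*}
The deterministic part of a sweep does not increase $\Fm$, and by~\eqref{eq:B} its error increases $\cE$ by at most $\|e_i\|$. Given $\sigma$, Lemma~\ref{lem:sweep} thus shows by induction that every sweep starts at a point where $\cE^2$ has mean at most $C\cE(x)^2$. Consequently,
\begin{align}\label{eq:e}
\E\left[\|e\|^2\mid\sigma\right]\le Ca\,\cE(x)^2,\qquad\|\E[e\mid\sigma]\|\le C\eta\sqrt\beta\,\cE(x).
\end{align}

We have $\|M_\sigma\|\le s$ and $M_\sigma+M_\sigma^\top\succeq I+\hat H$. Hence $\|M_\sigma^{-1}\|\le2$ and $z^\top M_\sigma^{-1}z\ge\|z\|^2/(2s^2)$ for all real $z$. Reversing $\sigma$ transposes $M_\sigma$, so the matrix $Q=\E[M_\sigma^{-1}]$ is symmetric, as in~\cite{SLY}. It satisfies $\frac12I\preceq Q^{-1}\preceq2s^2I$. Define
\begin{align*}
V(\hat x)=\hat x^\top Q^{-1}\hat x+2s^2\,\hat x^\top\hat H\hat x .
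\end{align*}
From $\E[d_\sigma]=-Q\hat H\hat x$ and $\hat H\hat x=-M_\sigma d_\sigma$, we get
\begin{align*}
\E\|\hat x+d_\sigma\|_{Q^{-1}}^2&\le\|\hat x\|_{Q^{-1}}^2-2\|x-x^*\|_H^2+2s^2\,\E\|d_\sigma\|^2,\\
\|\hat x+d_\sigma\|_{\hat H}^2&=\|\hat x\|_{\hat H}^2-d_\sigma^\top(M_\sigma+M_\sigma^\top-\hat H)d_\sigma\le\|\hat x\|_{\hat H}^2-\|d_\sigma\|^2 .
\end{align*}
Thus $\E[V(\hat x+d_\sigma)]\le V(\hat x)-2\|x-x^*\|_H^2$. The matrix of $V$ has norm at most $C$, and $\|\hat x+d_\sigma\|\le C\|\hat x\|$. Expanding $V(\hat x^+)$ and using~\eqref{eq:e}, we obtain
\begin{align*}
\E[V(\hat x^+)]\le V(\hat x)-2\|x-x^*\|_H^2+C\eta\sqrt\beta\,\|\hat x\|\,\cE(x)+Ca\,\cE(x)^2 .
\end{align*}
By~\eqref{eq:B}, $\beta\|\hat x\|^2\le2L\|x-x^*\|^2\le2\kappa\|x-x^*\|_H^2$. The third term on the right is therefore at most $\frac12\|x-x^*\|_H^2+C\kappa\eta^2\cE(x)^2$. Since $a+\kappa\eta^2\le c$,
\begin{align}\label{eq:descent}
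\E[V(\hat x^+)]\le V(\hat x)-\|x-x^*\|_H^2+C(a+\kappa\eta^2)\Gamma .
\end{align}
Finally,
\begin{align*}
2(\Fm(x)-F^*)=\|x-x^*\|_H^2\le V(\hat x)\le\frac{CL}{\beta}\|x-x^*\|^2\le\frac{C\kappa}{\beta}\|x-x^*\|_H^2 .
\end{align*}
So~\eqref{eq:descent} gives $\E[V(\hat x^+)]\le(1-c\beta/\kappa)V(\hat x)+C(a+\kappa\eta^2)\Gamma$, and the first bound of the theorem follows by recursion. The second follows by summing~\eqref{eq:descent} over $t$ and using convexity. Under independent sampling $\E[e\mid\sigma]=0$, and the term $\kappa\eta^2$ never arises.
\end{proof}

\end{document}
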